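\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\htheta}{\hat\theta}
\newcommand{\ts}{\theta^\star}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\Var}{\mathsf{Variance}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{\textbf{Implicit Bias and Benign Overfitting\\ in Two-Layer Linear Networks\\ with Arbitrary Initialization}}
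\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterji, Long and Bartlett bounded the excess risk of an interpolating two-layer linear network trained by gradient flow from a balanced initialization, a condition that forces the first layer to have rank one. We prove a bound for every width and every initialization. Its bias and variance are those of the minimum norm interpolant for a covariance matrix reweighted by the initial first layer, and its remainder term is explicit. The bound applies outside the lazy regime, and it shows that a network can overfit benignly on data where the minimum $\ell_2$-norm interpolant does not. The main step is a bound on the length of the training trajectory that depends polylogarithmically on the imbalance between the layers, and not at all on the norm of the first layer. For balanced networks we sharpen the original bound, remove its anti-concentration and norm assumptions, and, for Gaussian noise, prove a matching lower bound in the original setting.
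\end{abstract}

\tableofcontents

\section{Introduction}

A model overfits benignly if it fits noisy training data exactly and still predicts well. The best understood example is the minimum $\ell_2$-norm interpolant in linear regression (ordinary least squares, or OLS), whose bias and variance are known in terms of the spectrum of the covariance matrix \cite{BLLT,HMRT,TB,LS,CM}.

To carry this theory over to a neural network, one needs to know which interpolant training selects. Consider the network $x\mapsto a^\top Wx$, with $a\in\R^m$ and $W\in\R^{m\times p}$, and write $\theta=W^\top a$. It is trained on data $X\in\R^{n\times p}$, $\by\in\R^n$ by gradient flow on the squared loss, starting from $(a_0,W_0)$. The initialization is \emph{balanced} if $a_0a_0^\top=W_0W_0^\top$. In that case, Azulay et al.\ \cite[Proposition~1]{Azulay} showed that an interpolating limit solves
\begin{equation}\label{e:azulay}
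\min_{\theta}\ \nm{\theta}^{3/2}-\tfrac32w^\top\theta\quad\text{subject to }X\theta=\by,
\qquad w:=\frac{\theta_0}{\sqrt{\nm{\theta_0}}},\quad\theta_0:=W_0^\top a_0.
\end{equation}
Related formulas are known for a single hidden unit \cite{Azulay,Kunin} and for deep balanced networks \cite{SBG}. In the lazy regime, where the weights barely move, the limit is close to the interpolant for the initial tangent kernel \cite{JGH,COB}. This is a weighted minimum norm interpolant of the kind studied in \cite{WX}. Min et al.\ \cite{Min} proved convergence from unbalanced initializations (see also \cite{ZP}), and showed that very wide random networks end near OLS.

Chatterji, Long and Bartlett \cite{CLB} used \eqref{e:azulay} to bound the excess risk of balanced networks by the sum of a bias, the variance of OLS, and a remainder. They asked what happens without balance, and left a gap between their upper and lower bounds. Chatterji and Long \cite{CL} later treated unbalanced networks of any depth. Their bound is the one for OLS plus a term that grows with the size of the weights during training and with the time integral of the residual. They control that term for random initializations with a large last layer and a small first layer. A bound of this form cannot show any advantage over OLS.

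This paper gives a risk bound for two-layer networks with any initialization (Theorem~\ref{t:main}). The relevant kernel turns out to be
\[
\rho I+W_0^\top W_0,
\]
where $\rho$ is the larger of $\nm{a_0}^2$ and an explicit scale set by the labels. The initial tangent kernel has $\nm{a_0}^2$ in place of $\rho$, and the two can differ by any power of $n$. As a consequence, the first layer can encode a whole subspace of guesses for the optimal predictor, where a balanced network encodes only one (Corollary~\ref{c:subspace}). For balanced networks we prove a finer bound (Theorem~\ref{t:balanced}), which implies the main theorem of \cite{CLB} and is tight in their setting (Proposition~\ref{p:lower}).

The proof of Theorem~\ref{t:main} does not use a formula for the limit. We show that the limit is \emph{exactly} the interpolant for the kernel above, started from a perturbed output layer, and that the perturbation is controlled by the length of the trajectory. The usual bound on this length, which comes from the Polyak--\L{}ojasiewicz inequality (see, e.g., \cite{OS}), grows polynomially as the imbalance shrinks. We obtain a polylogarithmic bound (Lemma~\ref{l:length}). It rests on a monotonicity property of the flow (Lemma~\ref{l:monotone}) that we have not seen elsewhere.

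Section~\ref{s:prelim} fixes the setting and Section~\ref{s:main} states the results. The upper bounds are proved in Section~\ref{s:proofs} and the lower bounds in Section~\ref{s:lower}. Section~\ref{s:discussion} describes what remains open.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation}
We write $\nm{\cdot}$ for the Euclidean and Frobenius norms, $\nm{\cdot}_{op}$ for the operator norm, and $\nm{v}_M^2=v^\top Mv$. The eigenvalues of a symmetric matrix $M$ are $\mu_1(M)\ge\mu_2(M)\ge\cdots$. The pseudo-inverse of $X$ is $X^\dagger$, and $P=X^\dagger X$ and $Q=I-P$ are the projections onto its row span and null space. We put $A=XX^\top$, and $\beta=X^\dagger\by$ is the OLS solution. We write $f\lesssim g$ if $f\le cg$ for a constant $c$, and $f\asymp g$ if $f\lesssim g\lesssim f$.

\subsection{The setting}
The rows of $X$ are $x_1,\dots,x_n$, and $\by=X\ts+\beps$. We assume the following.
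\begin{enumerate}[({A}.1)]
\item The training examples $(x_i,y_i)$ and the test example $(x,y)$ are i.i.d.
\item $x=\Sigma^{1/2}u$, where $\Sigma$ is positive definite and the entries of $u$ are independent and $\sigma_x^2$-sub-Gaussian, with mean zero and variance one.
\item Given $x$, the noise $\varepsilon=y-x^\top\ts$ has mean zero and variance $\sigma^2>0$, and $\varepsilon/\sigma$ is $\sigma_y^2$-sub-Gaussian.
\end{enumerate}
These are the assumptions of \cite{CLB} without the small-ball condition. Constants depend only on $\sigma_x$ and $\sigma_y$. The excess risk is
\[
\Risk(\theta):=\E_{x,y}\big[(y-x^\top\theta)^2-(y-x^\top\ts)^2\big]=\nm{\theta-\ts}_\Sigma^2 .
\]

The initialization is fixed; a random one that is independent of the data is handled by conditioning. Gradient flow on $\frac12\nm{\by-XW^\top a}^2$ is
\begin{equation}\label{e:flow}
\dot a=Wg,\qquad\dot W=ag^\top,\qquad\text{where }g:=X^\top\be,\quad\be:=\by-XW^\top a .
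\end{equation}
We say that the flow \emph{interpolates} if $(a,W)$ converges and $\be\to0$. Then $\htheta$ denotes the limit of $W^\top a$.

We use the effective ranks of \cite{BLLT}. Below, $b$ is a large enough constant.

\begin{definition}\label{d:ranks}
For a positive definite $M$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, let
\[
s_j:=\sum_{i>j}\lambda_i,\qquad r_j:=\frac{s_j}{\lambda_{j+1}},\qquad R_j:=\frac{s_j^2}{\sum_{i>j}\lambda_i^2},\qquad k:=\min\{j\ge0:r_j\ge bn\},
\]
with $\min\emptyset=\infty$. Call $M$ \emph{admissible} if $k\le n/b$. In that case let $\kappa>0$ solve $\sum_i\lambda_i/(\lambda_i+\kappa)=n$, and put
\[
B(M):=\kappa^2M(M+\kappa I)^{-2},\qquad\sV(M):=\frac kn+\frac n{R_k}.
\]
When no matrix is named, these symbols refer to $M=\Sigma$.
\end{definition}

For an admissible matrix, $s_k/(\lambda_{k+1}+\kappa)\le n\le k+s_k/\kappa$ and $\lambda_{k+1}\le s_k/(bn)$. If $k\ge1$, minimality of $k$ gives $\lambda_k\ge s_k/(bn)$. Hence, in the eigenbasis,
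\begin{equation}\label{e:kappa}
\frac{s_k}{2n}\le\kappa\le\frac{2s_k}n,\qquad
\nm{v}_B^2\asymp\Big(\frac{s_k}n\Big)^2\sum_{i\le k}\frac{v_i^2}{\lambda_i}+\sum_{i>k}\lambda_iv_i^2 .
\end{equation}
So $\nm{v}_B^2$ is, up to constants, the bias term of \cite{TB,CLB}. Also, $B\preceq\kappa I$ and $\Tr(B)\le n\kappa$.

The initialization enters through the following quantities.

\begin{definition}\label{d:init}
Suppose that $k<\infty$. With $\nu^2:=\sigma^2+\nm{\ts}_\Sigma^2+\nm{\theta_0}_\Sigma^2$, let
\begin{gather*}
\rho_\star:=\nu\sqrt{n/s_k},\qquad\rho:=\max\{\nm{a_0}^2,\rho_\star\},\qquad\zeta:=\rho_\star/\rho\le1,\\
K:=I+W_0^\top W_0/\rho,\qquad\Sigma_K:=K^{1/2}\Sigma K^{1/2},\qquad B_K:=K^{-1/2}B(\Sigma_K)K^{-1/2}.
\end{gather*}
The \emph{imbalance} is $\gamma:=\mu_1(a_0a_0^\top-W_0PW_0^\top)$. Put $\Lambda:=1+\log(\rho/\gamma)$ if $\gamma>0$ and $\Lambda:=\infty$ otherwise, and let
\[
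\Gamma:=\min\big\{\Lambda^6,\ 1+\nm{W_0P}_{op}^2/\rho\big\}.
\]
\end{definition}

Since $\gamma\le\rho$, we have $\Gamma\ge1$. Replacing $P$ by $I$ gives an upper bound on $\Gamma$ that does not depend on the data. The imbalance is positive whenever $a_0$ lies outside the column span of $W_0P$. If $m>\min\{n,\mathrm{rank}(W_0)\}$, this holds for almost every $a_0$.

\section{Main results}\label{s:main}

\begin{theorem}\label{t:main}
Under (A.1)--(A.3) there are constants $c_0,c_1,c_2$ with the following property. Take any width and any initialization, and suppose that $k<\infty$ and that $\Sigma_K$ is admissible. For any $\delta\in(e^{-c_0n},e^{-1})$, with probability at least $1-c_1\delta$, the flow interpolates if $\gamma>0$, and whenever it interpolates,
\[
\Risk(\htheta)\le c_2\big(\Bias+\log(1/\delta)\,\Var+\Xi\big),
\]
where
\begin{align*}
\Bias&:=\nm{\ts-\theta_0}_{B_K}^2,\\
\Var&:=\sigma^2\,\sV(\Sigma_K),\\
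\Xi&:=\Gamma\zeta^4\rho\Big(\nm{W_0B_KW_0^\top}_{op}+\frac1n\Tr(W_0B_KW_0^\top)\Big).
\end{align*}
\end{theorem}

For $W_0=0$ this is the bound for OLS in \cite{TB}. In general, the first layer changes the effective ranks, and so affects the variance as well as the bias.

The remainder $\Xi$ can be small for three different reasons. First, the first layer may be small. If $\Sigma$ is admissible and $\nm{W_0}_{op}^2\le\rho$, then $K\preceq2I$ and $\Gamma\le2$, so $\Xi\lesssim\nu\sqrt{s_k/n}\,\nm{W_0}_{op}^2$. Second, the output layer may be large, so that $\zeta$ is small. This is the lazy regime. Third, the first layer may be \emph{large} in a few directions. If $\Sigma$ and $W_0^\top W_0$ share an eigenvector, with eigenvalues $\lambda$ and $\omega^2$, then its contribution to $W_0B_KW_0^\top$ decays like $1/\omega^2$ once $\lambda\omega^2/\rho$ exceeds $\kappa(\Sigma_K)$. The second entry of $\Gamma$ would cancel this gain, but the first does not.

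Here is an instance of the third case.

\begin{definition}[subspace model]
Let $\Sigma=I_p$, $\sigma=1$, $\nm{\ts}\le1$, $p\ge2bn$ and $1\le d\le n/b$. Given $U\in\R^{p\times d}$ with orthonormal columns, $L\ge1$ and $0\le\iota\le(n/p)^{1/4}$, the network has $d+1$ hidden units and
\[
W_0=\sqrt L\,(p/n)^{1/4}\,[\,U,\ 0\,]^\top,\qquad a_0=(0,\dots,0,\iota)^\top .
\]
\end{definition}

\begin{corollary}\label{c:subspace}
In the subspace model with $\iota>0$, for $\delta$ as in Theorem~\ref{t:main}, with probability at least $1-c_1\delta$ the flow interpolates and
\[
\Risk(\htheta)\lesssim\nm{(I-UU^\top)\ts}^2+\log(1/\delta)\Big(\frac dn+\frac np\Big)+\frac{\log^6(e/\iota)}L .
\]
\end{corollary}

Thus, when $d\ll n\ll p$ and $L\gg\log^6(e/\iota)$, one initialization overfits benignly for every $\ts$ in the span of $U$. For comparison, with these covariates a fixed vector $v$ satisfies $\nm{Pv}^2\lesssim(n/p)\nm v^2$ with high probability. So the risk of OLS is at least $(1-O(n/p))\nm{\ts}^2$. The same holds for a balanced network whenever $\ts\perp\theta_0$, because $Q\htheta$ is then a multiple of $Q\theta_0$.

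For balanced networks the main part of the remainder can be computed and moved into the bias. For $S,q\ge0$ let
\[
\alpha(S,q):=\Big(q/2+\sqrt{q^2/4+S}\Big)^{1/2},
\]
which is the largest real root of $\alpha^4=S+q\alpha^2$. With $w$ as in \eqref{e:azulay}, put
\[
\bar S:=\frac{\sigma^2}\kappa+\theta^{\star\top}\Sigma(\Sigma+\kappa I)^{-1}\ts,\qquad
\bar q:=\kappa\,w^\top(\Sigma+\kappa I)^{-1}w,\qquad
\bar\alpha:=\alpha(\bar S,\bar q),\qquad\psi:=\bar\alpha w .
\]

\begin{theorem}\label{t:balanced}
Under (A.1)--(A.3) there are constants $c_0,c_1,c_2$ with the following property. Let $\Sigma$ be admissible and let the initialization be balanced, with $\theta_0\ne0$. For any $\delta\in(e^{-c_0n},e^{-1})$, with probability at least $1-c_1\delta$ the flow interpolates and
\[
\Risk(\htheta)\le c_2\Big(\nm{\ts-\psi}_B^2+\log(1/\delta)\,\sigma^2\sV(\Sigma)+\frac{\log(1/\delta)}n\nm\psi_B^2\Big).
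\]
\end{theorem}

The main theorem of \cite{CLB} needs, in addition, a small-ball condition, $\delta>e^{-c\sqrt n}$, and
\begin{equation}\label{e:old}
\sigma\asymp1,\qquad\nm{\ts}\lesssim1,\qquad\nm w\lesssim1,\qquad s_k\lesssim n .
\end{equation}

\begin{remark}
Theorem~\ref{t:balanced} implies that theorem. The program in \cite{CLB} omits the factor $3/2$ in \eqref{e:azulay}, which amounts to rescaling $w$. In our normalization their bias is centered at $\psi_0=(\sigma^2n/s_k)^{1/4}w$, and since $\lambda_1r_0\ge s_k$, their bound on the remainder is at least a constant times
\[
\frac{s_k}n\nm{\psi_0}^2\Big[\frac n{R_k}+\frac{k^2}{n^2}+\frac{s_k}n+\frac{\log(1/\delta)}n\Big].
\]
The equation for $\kappa$ gives $-k\le s_k/\kappa-n\le\sum_{i>k}\lambda_i^2/\kappa^2\le4n^2/R_k$. Under \eqref{e:old} we also have $\bar\alpha^2=\sigma\kappa^{-1/2}(1+O(\sqrt\kappa))$. Therefore $\nm{\psi-\psi_0}\lesssim(\sV(\Sigma)+\sqrt{s_k/n})\nm{\psi_0}$. As $B\preceq\kappa I$, the display dominates $\nm{\psi-\psi_0}_B^2+\log(1/\delta)\nm\psi_B^2/n$ up to a constant.
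\end{remark}

We turn to lower bounds, which are proved in Section~\ref{s:lower}.

\begin{proposition}\label{p:lower}
Let $n$ be larger than a suitable constant.
\begin{enumerate}[(a)]
\item In the setting of Theorem~\ref{t:main}, with probability at least a positive constant, whenever the flow interpolates, $\Risk(\htheta)\ge c(\Bias+\Var)-c'\,\Xi$.
\item In the setting of Theorem~\ref{t:balanced}, let the noise be Gaussian and independent of $x$. Suppose that $\bar\alpha^4\le C\sigma^2/\kappa$, as holds under \eqref{e:old}, and allow the constants to depend on $C$. With probability at least $0.9$ over $X$,
\[
\E[\Risk(\htheta)\mid X]\asymp\nm{\ts-\psi}_B^2+\sigma^2\sV(\Sigma)+\frac{\nm\psi_B^2}n .
\]
\item In the subspace model, let $d=1$, $\ts=0$ and $\iota=0$, and let the noise be Gaussian and independent of $x$. For every $L\ge1$, with probability at least $1-ce^{-c'n}$ the flow interpolates, $\Risk(\htheta)\gtrsim1$ and $\Xi\lesssim1$.
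\end{enumerate}
\end{proposition}

\begin{remark}
Part (b) holds for each fixed $\ts$ and each fixed initialization. For Gaussian noise it closes the gap left in \cite{CLB}.
\end{remark}

\begin{remark}
In part (c), $\Bias=0$ and $\Var\asymp1/n+n/p$, so Theorem~\ref{t:main} is tight there and $\Gamma$ cannot be replaced by a constant. For example, let $p=n^2$ and $L=n$. The risk is $O(\log^6(n)/n)$ when $\iota=n^{-100}$, and it is bounded away from zero when $\iota=0$.
\end{remark}

\section{Proof details}\label{s:proofs}

Sections~\ref{ss:length} and~\ref{ss:kernel} are deterministic. They bound the length of the trajectory and express $\htheta$ as a kernel interpolant. Section~\ref{ss:design} states the properties of the design matrix that we need, and Section~\ref{ss:main} deduces Theorem~\ref{t:main}. The last two subsections treat balanced networks.

\paragraph{A note about constants.} Constants may change from line to line and may depend on $b$. Wherever we use that $b$ is large, the constants it is compared with do not depend on $b$.

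\subsection{The length of the trajectory}\label{ss:length}

Here and in Section~\ref{ss:kernel} we assume that $\mu:=\mu_n(A)>0$ and that, for a constant $c_\star\ge1$,
\begin{equation}\label{e:E}
\frac{\nm\by+\nm{X\theta_0}}{\sqrt\mu}\le E:=c_\star\rho_\star .
\end{equation}
In particular $\nm\beta\le E$, $\nm{\be(0)}\le\sqrt\mu E$ and $E\lesssim\rho$. Define
\[
N:=\nm{\dot a}^2+\nm{\dot W}^2=\nm{Wg}^2+\nm a^2\nm g^2,\qquad\ell(t):=\int_0^t\sqrt N,\qquad\bar a:=\sup_t\nm{a(t)}.
\]
We have $\frac d{dt}\nm\be^2=-2N$. Hence $\ell(t)^2\le t\nm{\be(0)}^2/2$, and the flow exists for all time. If $N$ vanishes at some time then the flow is stationary, and the three lemmas of this subsection are immediate. In their proofs we assume that $N>0$ throughout.

The first lemma collects known facts. Part (i) is the conservation law of \cite{ACH,DHL}, restricted to the row span as in \cite{Min}.

\begin{lemma}\label{l:basic}
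(i) The matrices $WQ$ and $aa^\top-WPW^\top$ are constant in time.
(ii) For all $t$, $\int_t^\infty\nm a\sqrt N\le\nm{\be(t)}/\sqrt\mu$. Consequently $\big|\nm{a(t)}^2-\nm{a_0}^2\big|\le2E$ and $\bar a^2\lesssim\rho$.
(iii) If $\nm{a(t)}$ is eventually bounded away from zero, then the flow interpolates.
\end{lemma}

\begin{proof}
Part (i) follows by differentiating and using $Pg=g$. Since $N\ge\mu\nm a^2\nm\be^2$,
\[
-\frac d{dt}\nm\be=\frac N{\nm\be}\ge\sqrt\mu\,\nm a\sqrt N\ge\mu\nm a^2\nm\be .
\]
The first inequality and $|\frac d{dt}\nm a^2|\le2\nm a\sqrt N$ give (ii). Under the hypothesis of (iii), the length is finite by (ii), and $\be\to0$ by the second inequality.
\end{proof}

The next lemma says that $\nm a\sqrt N$ can rise only by as much as $\nm\be^2$ falls.

\begin{lemma}\label{l:monotone}
If $a(t)$ never vanishes, then $\nm a\sqrt N+\nm\be^2$ is nonincreasing.
\end{lemma}

\begin{proof}
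Let $H=\nm a^2I+W^\top W$. Then $N=g^\top Hg$, $\dot\theta=Hg$ and $\dot g=-X^\top X\dot\theta$. Therefore
\[
\dot N=-2\nm{X\dot\theta}^2+g^\top\dot Hg=-2\nm{X\dot\theta}^2+4(a^\top\dot a)\nm g^2\le4\nm a\nm{\dot a}\nm g^2 .
\]
Using $\nm a\nm g=\nm{\dot W}\le\sqrt N$ and $2\nm{\dot a}\nm{\dot W}\le N$, we get
\[
\frac d{dt}\big(\nm a\sqrt N\big)\le\nm{\dot a}\sqrt N+\frac{2\nm{\dot a}\nm{\dot W}^2}{\sqrt N}\le2N=-\frac d{dt}\nm\be^2 .\qedhere
\]
\end{proof}

We now bound the length. While the gradient is large, the loss falls over a short distance. Once the gradient is small, Lemma~\ref{l:monotone} keeps it small until the loss has fallen by a constant factor. During that time the residual is positively correlated with the labels, and this makes one combination of hidden units grow exponentially. So the slow phase cannot last long.

\begin{lemma}\label{l:length}
If $\gamma>0$, then the flow interpolates and $\ell(\infty)\lesssim\sqrt\rho\,\Lambda^{3/2}$.
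\end{lemma}

\begin{proof}
Let $v$ be a unit eigenvector of $a_0a_0^\top-W_0PW_0^\top$ with eigenvalue $\gamma$. Put $a_v=v^\top a$ and $w_v=PW^\top v$. By Lemma~\ref{l:basic}(i), $a_v^2-\nm{w_v}^2=\gamma$ at all times. So we can choose the sign of $v$ to have
\[
\max\{\sqrt\gamma,\nm{w_v}\}\le a_v\le\nm a\le\bar a
\]
at all times. By Lemma~\ref{l:basic}(iii), the flow interpolates. Let $\phi=w_v^\top\beta$. Since $\dot w_v=a_vg$ and $X\beta=\by$,
\begin{equation}\label{e:phi}
|\phi|\le Ea_v,\qquad\dot\phi=a_v\,\be^\top\by=a_v\big(\nm\be^2+g^\top W^\top a\big)=a_v\big(\nm\be^2+a^\top\dot a\big).
\end{equation}

Define $t_j$ by $\nm{\be(t_j)}^2=(4/5)^j\nm{\be(0)}^2$. Then
\begin{equation}\label{e:epoch}
\int_{t_j}^{t_{j+1}}\frac N{\nm\be^2}=\frac12\log\frac54<\frac18 .
\end{equation}
Let $t'$ be the first time in $[t_j,t_{j+1}]$ at which $\nm a\sqrt N\le\nm\be^2/5$, or $t'=t_{j+1}$ if there is none.

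On $[t_j,t')$ we have $\sqrt N\le5\bar aN/\nm\be^2$. By \eqref{e:epoch}, this part of the path has length at most $\bar a$.

On $(t',t_{j+1}]$, Lemma~\ref{l:monotone} gives
\[
\nm a\sqrt N\le\tfrac65\nm{\be(t')}^2-\nm\be^2\le\big(\tfrac65\cdot\tfrac54-1\big)\nm\be^2=\tfrac12\nm\be^2 .
\]
Hence $|a^\top\dot a|\le\nm\be^2/2$, and \eqref{e:phi} yields $\dot\phi\ge a_v\nm\be^2/2\ge(\sqrt\gamma+|\phi|/E)\nm\be^2/4$. As $|\phi|\le E\bar a$,
\[
\int_{t'}^{t_{j+1}}\nm\be^2\le\int_{-E\bar a}^{E\bar a}\frac{4\,d\phi}{\sqrt\gamma+|\phi|/E}=8E\log\Big(1+\frac{\bar a}{\sqrt\gamma}\Big)\lesssim\rho\Lambda .
\]
By the Cauchy--Schwarz inequality and \eqref{e:epoch},
\[
\int_{t'}^{t_{j+1}}\sqrt N\le\Big(\int_{t'}^{t_{j+1}}\nm\be^2\Big)^{1/2}\Big(\int_{t'}^{t_{j+1}}\frac N{\nm\be^2}\Big)^{1/2}\lesssim\sqrt{\rho\Lambda}.
\]

Take $J=\lceil5\Lambda\rceil$, so that $(4/5)^J\le\gamma/\rho$. Summing over $j<J$ gives $\ell(t_J)\lesssim\sqrt\rho\,\Lambda^{3/2}$. By Lemma~\ref{l:basic}(ii), the rest of the path has length at most $(4/5)^{J/2}E/\sqrt\gamma\lesssim\sqrt\rho$.
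\end{proof}

\subsection{The limit as a kernel interpolant}\label{ss:kernel}

\begin{lemma}\label{l:kernel}
If the flow interpolates, then there are $\tilde a\in\R^m$ and a vector $h$ in the row span of $X$ such that
\[
\htheta=W_0^\top\tilde a+Kh,\qquad\nm{\tilde a-a_0}^2\lesssim\Gamma\zeta^4\rho .
\]
\end{lemma}

\begin{proof}
Let $\Delta_a=a-a_0$ and $\Delta_W=W-W_0$. Outside integrals and derivatives, all quantities are evaluated at $t=\infty$. Put $h=\Delta_W^\top a$ and $\tilde a=a-W_0h/\rho$. Then $Qh=0$ by Lemma~\ref{l:basic}(i), and $W_0^\top\tilde a+Kh=W_0^\top a+h=\htheta$.

We need to bound $W_0h$ without using the size of $W_0$. By \eqref{e:flow},
\[
W_0\dot\Delta_W^\top=(W-\Delta_W)ga^\top=\dot aa^\top-\Delta_W\dot\Delta_W^\top .
\]
If $\ell=\ell(\infty)$ is finite, integrating gives $W_0\Delta_W^\top=\Delta_aa_0^\top+\mathcal R$, where
\[
\mathcal R=\int_0^\infty\big(\dot\Delta_a\Delta_a^\top-\Delta_W\dot\Delta_W^\top\big)\,dt,\qquad
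\nm{\mathcal R}_{op}\le\int_0^\infty\ell(t)\dot\ell(t)\,dt=\frac{\ell^2}2 .
\]
Thus
\begin{equation}\label{e:atilde}
\tilde a-a_0=\Big(1-\frac{a_0^\top a}\rho\Big)\Delta_a-\frac{\mathcal Ra}\rho .
\end{equation}

\textbf{Case 1:} $\zeta\le1/(4c_\star)$. Here $\rho=\nm{a_0}^2$. Lemma~\ref{l:basic}(ii) gives $\nm{a(t)}^2\ge\rho/2$ for all $t$, and then $\ell\le E\sqrt{2/\rho}\lesssim\zeta\sqrt\rho$. Also $|1-a_0^\top a/\rho|=|a_0^\top\Delta_a|/\rho\le\ell/\sqrt\rho$. By \eqref{e:atilde}, $\nm{\tilde a-a_0}\lesssim\ell^2/\sqrt\rho\lesssim\zeta^2\sqrt\rho$. This suffices because $\Gamma\ge1$.

\textbf{Case 2:} $\zeta>1/(4c_\star)$. We treat the two entries of $\Gamma$ in turn. If $\gamma>0$, then \eqref{e:atilde}, $\bar a\lesssim\sqrt\rho$ and Lemma~\ref{l:length} give
\[
\nm{\tilde a-a_0}\lesssim\sqrt\rho+\ell^2/\sqrt\rho\lesssim\Lambda^3\sqrt\rho .
\]
For any $\gamma$, multiply the conservation law on both sides by $a$ and use $PW^\top a=\beta$ to get
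\[
\nm{PW_0^\top a}^2=\nm\beta^2+(a_0^\top a)^2-\nm a^4\lesssim\rho^2 .
\]
So $h=\beta-PW_0^\top a$ satisfies $\nm h\lesssim\rho$, and $\nm{\tilde a-a_0}\le\nm{\Delta_a}+\nm{W_0Ph}/\rho\lesssim\sqrt\rho+\nm{W_0P}_{op}$.
\end{proof}

\subsection{Bounds on the design matrix}\label{ss:design}

The next lemma is largely a restatement of known bounds for OLS \cite{BLLT,TB}; see \cite{LS} for lower bounds with a fixed signal. We need it for rotated covariates and, in part (e), uniformly over an ellipsoid. A proof is given in Appendix~\ref{a:design}.

\begin{lemma}\label{l:design}
Let $\Sigma$ be admissible, let $O$ be an orthogonal matrix, and let $X$ have rows $\Sigma^{1/2}Ou_1,\dots,\Sigma^{1/2}Ou_{n'}$, where $n/2\le n'\le n$. Fix a vector $v\in\R^p$ and a matrix $D$ with $p$ rows. With probability at least $1-ce^{-c'n}$:
\begin{enumerate}[(a)]
\item $\mu_{n'}(XX^\top)\ge s_k/2$ (this part needs only $k<\infty$);
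\item $\nm{\Sigma^{1/2}Q}_{op}^2\lesssim\kappa$;
\item $\nm{\Sigma^{1/2}X^\dagger}^2\asymp\sV(\Sigma)$;
\item $\nm{Qv}_\Sigma\asymp\nm v_B$;
\item $\nm{\Sigma^{1/2}QD}_{op}^2\lesssim\nm{D^\top BD}_{op}+\Tr(D^\top BD)/n$.
\end{enumerate}
\end{lemma}

\subsection{Proofs of Theorem~\ref{t:main} and Corollary~\ref{c:subspace}}\label{ss:main}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The variables $y_i$ and $x_i^\top\theta_0$ have sub-Gaussian norm $O(\nu)$. So Bernstein's inequality and Lemma~\ref{l:design}(a) show that \eqref{e:E} holds with probability at least $1-ce^{-c'n}$. On this event, Lemma~\ref{l:length} shows that the flow interpolates if $\gamma>0$.

Suppose that the flow interpolates. Let $\tilde X=XK^{1/2}$, and let $\tilde Q$ be the projection onto its null space. By Lemma~\ref{l:kernel},
\[
z:=K^{-1/2}(\htheta-\ts)=K^{-1/2}(W_0^\top\tilde a-\ts)+K^{1/2}h .
\]
The last term lies in the row span of $\tilde X$, and $\tilde Xz=\beps$. Therefore $z=z_1+z_2$, where
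\[
z_1=\tilde QK^{-1/2}(\theta_0-\ts)+\tilde X^\dagger\beps,\qquad z_2=\tilde QK^{-1/2}W_0^\top(\tilde a-a_0),
\]
and $\Risk(\htheta)=\nm{z_1+z_2}_{\Sigma_K}^2$.

By the polar decomposition, $K^{1/2}\Sigma^{1/2}=\Sigma_K^{1/2}O$ for an orthogonal $O$. Since $K$ is deterministic, Lemma~\ref{l:design} applies to $\tilde X$, with covariance $\Sigma_K$, $v=K^{-1/2}(\theta_0-\ts)$ and $D=K^{-1/2}W_0^\top$. Together with Lemma~\ref{l:kernel}, it gives
\begin{equation}\label{e:three}
\nm{\tilde Qv}_{\Sigma_K}^2\asymp\Bias,\qquad\sigma^2\nm{\Sigma_K^{1/2}\tilde X^\dagger}^2\asymp\Var,\qquad\nm{z_2}_{\Sigma_K}^2\lesssim\Xi .
\end{equation}
The last bound uses an operator norm, so the dependence of $\tilde a$ on the data does no harm. Finally, given $X$, inequality \eqref{e:HW} shows that $\nm{\tilde X^\dagger\beps}_{\Sigma_K}^2\lesssim\log(1/\delta)\Var$ with probability at least $1-2\delta$. A union bound finishes the proof.
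\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:subspace}]
Here $\theta_0=0$, $k=0$, $s_0=p$ and $1\le\nu^2\le2$. So $\rho=\nu\sqrt{n/p}\le1$, $\zeta=1$, and
\[
\Sigma_K=K=I+\frac{Lp}{\nu n}UU^\top .
\]
For this matrix, $r_j\le d+\nu n<bn$ when $j<d$, and $r_d=R_d=p-d\ge bn$. Thus it is admissible, with index $d$ and $\kappa':=\kappa(\Sigma_K)\asymp p/n$, and $\Var\asymp d/n+n/p$.

The matrix $B_K=\kappa'^2(K+\kappa'I)^{-2}$ is at most $I$, and its eigenvalue on the span of $U$ is $O(L^{-2})$. Hence $\Bias\lesssim\nm{(I-UU^\top)\ts}^2+L^{-2}$. Moreover $W_0B_KW_0^\top$ has rank $d\le n$ and norm $O(\sqrt{p/n}/L)$, so
\begin{equation}\label{e:Xisub}
\Xi\lesssim\Gamma/L .
\end{equation}
The last coordinate vector shows that $\gamma\ge\iota^2$, so $\Gamma\lesssim\log^6(e/\iota)$.
\end{proof}

\subsection{Concentration of $\Tr(A^{-1})$ and of projections}

For Theorem~\ref{t:balanced} we need $\Tr(A^{-1})$, $\nm{P\ts}^2$ and $\nm{Qw}^2$ up to a relative error of order $n^{-1/2}$. The approximation $Q\approx\kappa(\Sigma+\kappa I)^{-1}$ appears in \cite{DLLM,CM}. We use the martingale interpolation of Cheng and Montanari \cite{CM}, which replaces the population by the sample one example at a time.

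\begin{lemma}\label{l:equiv}
Let $\Sigma$ be admissible and let $M_0=\kappa(\Sigma+\kappa I)^{-1}$. Fix $v$, and put $m_v=\min\{v^\top M_0v,\,v^\top(I-M_0)v\}$. For $1\le t\le c_0n$, with probability at least $1-ce^{-t}$,
\[
|v^\top(Q-M_0)v|\lesssim m_v\sqrt{t/n},\qquad|\kappa\Tr(A^{-1})-1|\lesssim\sqrt{t/n}.
\]
\end{lemma}

\begin{proof}
We take $c_0$ small, so $n$ is large. Put $s=n\kappa$ and $\eta_j=(n-j)/s$. Let $Q_j$ be the projection onto the orthogonal complement of $x_1,\dots,x_j$, and define
\[
M_j=Q_j(I+\eta_jQ_j\Sigma Q_j)^{-1}Q_j,\qquad N_j=Q_{j-1}(I+\eta_jQ_{j-1}\Sigma Q_{j-1})^{-1}Q_{j-1}.
\]
This agrees with the definition of $M_0$, and $M_n=Q$. Let $F_j=\Sigma^{1/2}N_j\Sigma^{1/2}$, $d_j=x_j^\top N_jx_j$ and $\tau_j=\Tr(\Sigma M_j)$. The equation for $\kappa$ says that $\tau_0=s$.

\emph{Step 1: identities and a priori bounds.} We have $0\preceq M_{j-1}\preceq N_j\preceq Q_{j-1}$. The resolvent identity, used twice, and the formula for restricting a quadratic form to a hyperplane give
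\begin{equation}\label{e:ident}
s(N_j-M_{j-1})=N_j\Sigma N_j-\frac1sN_j\Sigma M_{j-1}\Sigma N_j,\qquad M_j=N_j-\frac{N_jx_jx_j^\top N_j}{d_j}\quad(d_j>0).
\end{equation}
Call $j$ \emph{early} if $j\le\lceil n/2\rceil$, and \emph{late} otherwise. For early $j$ we have $\eta_j\ge1/(3\kappa)$, so
\begin{equation}\label{e:early}
N_j\Sigma N_j=\eta_j^{-1}(N_j-N_j^2)\preceq3\kappa(N_j-N_j^2).
\end{equation}
This gives $F_j^2\preceq3\kappa F_j$. For late $j$, use $N_j\preceq Q_{j-1}$ and
\[
\Sigma^{1/2}N_j=(I+\eta_j\Sigma^{1/2}Q_{j-1}\Sigma^{1/2})^{-1}\Sigma^{1/2}Q_{j-1},
\]
and apply Lemma~\ref{l:design}(b),(d) to the first $j-1$ rows. Note that $\nm v_B^2=\kappa v^\top M_0(I-M_0)v\le\kappa m_v$. So, for a constant $c_1\ge12$, with probability at least $1-cne^{-c'n}$,
\begin{equation}\label{e:apriori}
\nm{F_j}_{op}\le c_1\kappa\ \text{ for all }j,\qquad\nm{N_jv}_\Sigma^2\le c_1\kappa m_v\ \text{ for all late }j.
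\end{equation}

\emph{Step 2: a martingale bound.} Fix a positive semidefinite $\Omega$ and a number $\bar\omega$, and let $\omega_j=\Tr(\Omega N_j\Sigma N_j)$. Call $j$ \emph{regular} if
\[
\nm{F_j}_{op}\le c_1\kappa,\qquad|\tau_{j-1}-s|\le s/4,\qquad\omega_j\le\bar\omega .
\]
This is determined by $x_1,\dots,x_{j-1}$. If the first two conditions hold, then \eqref{e:ident} gives
\begin{equation}\label{e:drift}
(1-c_1/n)N_j\Sigma N_j\preceq s(N_j-M_{j-1})\preceq N_j\Sigma N_j .
\end{equation}
Taking the trace against $\Sigma$ gives $0\le\Tr(F_j)-\tau_{j-1}\le c_1\Tr(F_j)/n$. Hence $\Tr(F_j)\le2s$ and $\nm{F_j}^2\le2c_1\kappa s$. By \eqref{e:HW}, for $1\le t'\le n$, with conditional probability at least $1-2e^{-t'}$,
\begin{equation}\label{e:dj}
|d_j-\tau_{j-1}|\lesssim s\sqrt{t'/n}.
\end{equation}
Similarly $\E_{j-1}(d_j-\tau_{j-1})^2\lesssim s^2/n$, where $\E_{j-1}$ conditions on $x_1,\dots,x_{j-1}$. In particular, with probability at least $1-2ne^{-cn}$, every regular $j$ has $d_j\ge s/2$.

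Let $\xi_j=x_j^\top N_j\Omega N_jx_j/\max\{d_j,s/2\}$. Given the past, its numerator has mean $\omega_j$ and sub-exponential norm $O(\omega_j)$. Also $|1/\max\{d_j,s/2\}-1/s|\le2|d_j-s|/s^2$. So for regular $j$ the Cauchy--Schwarz inequality gives
\[
\Big|\E_{j-1}\xi_j-\frac{\omega_j}s\Big|\lesssim\frac{\bar\omega}s\Big(\frac1{\sqrt n}+\Big|\frac{\tau_{j-1}}s-1\Big|\Big).
\]
The martingale differences $\mathbb I[j\text{ regular}](\xi_j-\E_{j-1}\xi_j)$ have conditional sub-exponential norm $O(\bar\omega/s)$. With probability at least $1-2e^{-t}$, all their partial sums are $O(\bar\omega\sqrt{nt}/s)$. Combine these facts with \eqref{e:ident} and \eqref{e:drift}. With probability at least $1-ce^{-t}$, for every $j$ such that $1,\dots,j$ are all regular,
\begin{equation}\label{e:mart}
|\Tr(\Omega(M_j-M_0))|\lesssim\frac{\bar\omega}\kappa\Big(\sqrt{\frac tn}+\frac1n\sum_{i<j}\Big|\frac{\tau_i}s-1\Big|\Big).
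\end{equation}

\emph{Step 3: two inductions.} We work on the event \eqref{e:apriori}. First take $\Omega=\Sigma$ and $\bar\omega=2c_1\kappa s$. The third regularity condition then follows from the other two. If $1,\dots,j$ are regular, then \eqref{e:mart} and the discrete Gr\"onwall inequality give
\begin{equation}\label{e:tau}
|\tau_j/s-1|\lesssim\sqrt{t/n}.
\end{equation}
For small $c_0$ this makes $j+1$ regular. So \eqref{e:tau} holds for all $j\le n$.

Next take $\Omega=vv^\top$ and $\bar\omega=c_1\kappa m_v$. Only the third condition needs checking, and for late $j$ it is in \eqref{e:apriori}. For early $j$, \eqref{e:early} and \eqref{e:drift} give $M_{j-1}\preceq N_j\preceq2M_{j-1}$. So if $|v^\top(M_{j-1}-M_0)v|\le m_v$, then
\[
\omega_j\le3\kappa\min\{v^\top N_jv,\,v^\top(I-N_j)v\}\le6\kappa\min\{v^\top M_{j-1}v,\,v^\top(I-M_{j-1})v\}\le12\kappa m_v .
\]
In turn, if $1,\dots,j$ are regular, then \eqref{e:mart} and \eqref{e:tau} give $|v^\top(M_j-M_0)v|\le cm_v\sqrt{t/n}\le m_v$. By induction this holds for $j=n$, which is the first claim.

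\emph{Step 4: the trace.} Since $N_n=Q_{n-1}$, we have $(A^{-1})_{nn}=1/d_n$ when $A$ is invertible. Let
\[
Y_i=|s(A^{-1})_{ii}-1|\ \mathbb I[\mu_n(A)\ge s_k/2].
\]
These variables are identically distributed and bounded by a constant. By \eqref{e:dj} and \eqref{e:tau}, for every $1\le t\le c_0n$ we have $Y_n\lesssim\sqrt{t/n}$ with probability at least $1-ce^{-t}$. So each $Y_i$ has sub-Gaussian norm $O(n^{-1/2})$. By the triangle inequality, so does their average. The second claim now follows from Lemma~\ref{l:design}(a).
\end{proof}

\subsection{Proof of Theorem~\ref{t:balanced}}\label{ss:balanced}

\begin{proof}
Let $t=\log(1/\delta)$, $q=\nm{Qw}^2$ and $S=\nm\beta^2$. Let $\mathcal E$ be the event, determined by $X$, on which Lemma~\ref{l:design} holds for $v=\ts-\psi$ and $v=\psi$, and Lemma~\ref{l:equiv} holds for $v=\ts$ and $v=w$. It has probability at least $1-c\delta$. On $\mathcal E$,
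\[
S=\nm{P\ts}^2+2\theta^{\star\top}X^\dagger\beps+\beps^\top A^{-1}\beps,\qquad S_0:=\E[S\mid X]=\nm{P\ts}^2+\sigma^2\Tr(A^{-1}),
\]
and, for small $c_0$,
\begin{equation}\label{e:S0}
|q/\bar q-1|+|S_0/\bar S-1|\le c\sqrt{t/n}\le1/2 .
\end{equation}
We have $\nm{A^{-1}}_{op}\lesssim1/(n\kappa)$. So the linear term of $S$ has sub-Gaussian norm $O(\sigma\nm{P\ts}/\sqrt{n\kappa})=O(\bar S/\sqrt n)$. Applying \eqref{e:HW} to the quadratic term, we find that for each $t'\ge1$, with conditional probability at least $1-4e^{-t'}$,
\begin{equation}\label{e:S}
|S-S_0|\lesssim\bar S\big(\sqrt{t'/n}+t'/n\big).
\end{equation}

Next we recover the formula for $\htheta$ in \cite[Lemma~4.1]{CLB}. Balance means that $W_0=vw^\top$ and $a_0=\nm wv$ for a unit vector $v$. The flow keeps the form $a=a_vv$, $W=v\tilde w^\top$, with $a_v^2=\nm{\tilde w}^2$ and $Q\tilde w=Qw$. So $a_v\ge\sqrt q>0$ at all times, and the flow interpolates by Lemma~\ref{l:basic}(iii), whose proof needs only $\mu>0$. In the limit, $\htheta=\beta+a_vQw$ and $a_v^4=\nm\htheta^2=S+qa_v^2$. Thus, with $\hat\alpha=\alpha(S,q)$,
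\begin{equation}\label{e:decomp}
\htheta-\ts=Q(\psi-\ts)+X^\dagger\beps+(\hat\alpha/\bar\alpha-1)Q\psi .
\end{equation}
The function $\alpha$ is increasing in both arguments, and $\alpha(\lambda^4S,\lambda^2q)=\lambda\,\alpha(S,q)$ for $\lambda\ge0$. Hence
\begin{equation}\label{e:alpha}
|\hat\alpha/\bar\alpha-1|\le\max\{|S/\bar S-1|,\,|q/\bar q-1|\}.
\end{equation}
By \eqref{e:S0} and \eqref{e:S}, this is $O(\sqrt{t/n})$ with conditional probability at least $1-4\delta$. Now bound the first and last terms of \eqref{e:decomp} by Lemma~\ref{l:design}(d), and the middle term by Lemma~\ref{l:design}(c) and \eqref{e:HW}.
\end{proof}

\section{Proof of Proposition~\ref{p:lower}}\label{s:lower}

\begin{proof}[Proof of (a)]
We use the notation of Section~\ref{ss:main}. Let $Y=\nm{z_1}_{\Sigma_K}^2$, which is defined whether or not the flow interpolates. For $X$ satisfying Lemma~\ref{l:design}, \eqref{e:three} gives $\E[Y\mid X]\asymp\Bias+\Var$, and \eqref{e:HW} gives $\E[Y^2\mid X]\lesssim\E[Y\mid X]^2$. By the Paley--Zygmund inequality, $Y\ge\E[Y\mid X]/2$ with conditional probability at least a positive constant. The other events needed for \eqref{e:three} fail with exponentially small probability. Finally, $\Risk(\htheta)\ge Y/2-\nm{z_2}_{\Sigma_K}^2$.
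\end{proof}

\begin{proof}[Proof of (b)]
Take $t$ in Section~\ref{ss:balanced} to be a constant for which $\mathcal E$ has probability at least $0.9$. Fix $X\in\mathcal E$; all expectations are over the noise. By \eqref{e:S0}, \eqref{e:S} and \eqref{e:alpha}, $\E(\hat\alpha/\bar\alpha-1)^2\lesssim1/n$. Write $\mathcal A=\nm{\ts-\psi}_B^2+\sigma^2\sV(\Sigma)$ and $\mathcal B=\nm\psi_B^2/n$. The sum of the first two terms of \eqref{e:decomp} has expected squared $\Sigma$-norm of order $\mathcal A$, so
\[
c\mathcal A-c'\mathcal B\le\E\,\Risk(\htheta)\le c'(\mathcal A+\mathcal B).
\]
It remains to show that $\E\,\Risk(\htheta)\gtrsim\mathcal B$. A convex combination of the two lower bounds then gives the claim.

Let $\chi=\nm\beps^2/\sigma^2-n$. Then $\E\chi=0$, $\E[\chi\beps]=0$, $\E\chi^2=2n$ and $\E[\chi S]=2\sigma^2\Tr(A^{-1})\asymp\sigma^2/\kappa$. By \eqref{e:decomp}, $\E[\chi(\htheta-\ts)]=\E[\chi\hat\alpha]\,Qw$. So the Cauchy--Schwarz inequality gives
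\begin{equation}\label{e:chi}
\E\,\Risk(\htheta)\ge\frac{\E[\chi\hat\alpha]^2}{2n}\nm{Qw}_\Sigma^2 .
\end{equation}
Consider $f(S)=\alpha(S,q)$. We have $f'=1/(4f^3-2qf)$, $f^2\ge q$ and $f^4\ge S$. Therefore $1/(4f^3)\le f'\le1/(2f^3)$ and $|f''|\le2f^{-7}$. Also $f(S_0)\asymp\bar\alpha$ by \eqref{e:S0}. It follows that, for all $S\ge0$,
\[
|f(S)-f(S_0)-f'(S_0)(S-S_0)|\lesssim\bar\alpha\,(S/S_0-1)^2 .
\]
Indeed, for $S\ge S_0/2$ this is Taylor's theorem, and for $S<S_0/2$ each term on the left is $O(\bar\alpha)$. By \eqref{e:S}, $\E(S/S_0-1)^4\lesssim n^{-2}$. Hence, for large $n$,
\[
\E[\chi\hat\alpha]\ge f'(S_0)\,\E[\chi S]-\frac{c\bar\alpha}{\sqrt n}\ge\frac{c'\sigma^2}{\kappa\bar\alpha^3}-\frac{c\bar\alpha}{\sqrt n}\gtrsim\bar\alpha .
\]
Substitute this into \eqref{e:chi} and use $\bar\alpha\nm{Qw}_\Sigma\asymp\nm\psi_B$.
\end{proof}

\begin{proof}[Proof of (c)]
Here $U$ is a unit vector and $\rho=\sqrt{n/p}$. Let $\omega^2=L/\rho$. By \eqref{e:gram} and Bernstein's inequality, with the stated probability the eigenvalues of $A$ lie in $[p/2,2p]$, and $\nm{XU}^2$ and $\nm\by^2$ lie in $[n/2,2n]$. Then
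\[
\nm\beta\asymp\rho,\qquad\nm{W_0P}_{op}^2=\omega^2\nm{PU}^2\le4L\rho,\qquad\nm{QU}^2\ge1/2 .
\]
So $\Gamma\lesssim L$, and \eqref{e:Xisub}, which also holds for $\iota=0$, gives $\Xi\lesssim1$.

The second hidden unit stays at zero. Let $a_1$ be the first output weight. Lemma~\ref{l:basic}(i) gives
\begin{equation}\label{e:single}
\nm{P\theta(t)}^2=a_1^4+a_1^2\omega^2\nm{PU}^2,\qquad Q\theta(t)=a_1\omega QU .
\end{equation}
Almost surely $\dot a_1(0)=\omega U^\top X^\top\by\ne0$. So for $t\ge1$ we have $\nm{\be(t)}\le\nm{\be(1)}<\nm\by$, which keeps $P\theta(t)$ away from zero. By \eqref{e:single} the same is true of $a_1$, and the flow interpolates by Lemma~\ref{l:basic}(iii). In the limit $P\theta=\beta$, so $a_1^2\le\nm\beta$ and
\[
a_1^2=\frac{\nm\beta^2}{a_1^2+\omega^2\nm{PU}^2}\gtrsim\frac\rho L .
\]
Therefore $\Risk(\htheta)\ge\nm{Q\htheta}^2\ge a_1^2\omega^2/2\gtrsim1$.
\end{proof}

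\section{Discussion}\label{s:discussion}

Up to the remainder $\Xi$, a two-layer linear network generalizes like the interpolant for the kernel $\rho I+W_0^\top W_0$, even when training is far from lazy. In the subspace model a single extra hidden unit, with a polynomially small output weight, decides whether overfitting is benign.

Some gaps remain. We have not shown that $\Xi$ is tight for every unbalanced initialization. It allows the perturbation $\tilde a-a_0$ to point in the worst direction, and so it does not capture the averaging that occurs in very wide random networks \cite{Min}. We have not optimized the power of the logarithm. When $\gamma\le0$, Theorem~\ref{t:main} is conditional on interpolation, which can fail, for instance at $a_0=0$, $W_0=0$.

Lemmas~\ref{l:monotone} and~\ref{l:length} use the fact that there are two layers and one output. We do not know whether they have analogues for deeper networks or for several outputs.

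\appendix
\section{Concentration inequalities}

We use three standard results. The first is the Hanson--Wright inequality \cite[Theorem~1.1]{RV}. Let $u$ have independent entries with mean zero, variance one and sub-Gaussian norm $O(1)$. For a fixed matrix $\Omega$, with probability at least $1-2e^{-t}$,
\begin{equation}\label{e:HW}
|u^\top\Omega u-\Tr(\Omega)|\lesssim\sqrt t\,\nm\Omega+t\nm\Omega_{op}.
\end{equation}
In particular, if $\Omega\succeq0$ then $u^\top\Omega u$ has sub-exponential norm $O(\Tr(\Omega))$.

The second is Bernstein's inequality. If $n$ martingale differences have conditional sub-exponential norm at most $\xi$, then for $t\le n$, with probability at least $1-2e^{-t}$, all their partial sums are $O(\xi\sqrt{nt})$. This follows from the proof of \cite[Theorem~2.8.1]{V}, with the maximal inequality for nonnegative supermartingales in place of Markov's inequality.

The third is \cite[Theorem~4.6.1]{V}. If an $n'\times k$ matrix has independent, mean-zero, isotropic rows with sub-Gaussian norm $O(1)$, then with probability at least $1-2e^{-t}$ its singular values are within $O(\sqrt k+\sqrt t)$ of $\sqrt{n'}$.

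Let $Z$ have rows $Ou_1,\dots,Ou_{n'}$, where $O$ is orthogonal and $n'\le n$. For a unit vector $\varphi$, the entries of $O^\top Z^\top\varphi$ are independent and $\sigma_x^2$-sub-Gaussian, with variance one. Apply \eqref{e:HW} with $t=4n$ on a $1/4$-net of the sphere, of size at most $9^n$. For fixed $\Omega\succeq0$, with probability at least $1-2e^{-n}$, this gives
\begin{equation}\label{e:gram}
\nm{Z\Omega Z^\top-\Tr(\Omega)I}_{op}\lesssim\sqrt n\,\nm\Omega+n\nm\Omega_{op},
\quad\text{and so}\quad
\nm{Z\Omega Z^\top}_{op}\lesssim\Tr(\Omega)+n\nm\Omega_{op}.
\end{equation}

\subsection{Proof of Lemma~\ref{l:design}}\label{a:design}

\begin{proof}
After changing $O$, we may take $\Sigma$ to be diagonal with decreasing entries. Following \cite{BLLT,TB}, split the coordinates into the head $H=\{i\le k\}$ and the tail $T=\{i>k\}$. If $k=0$, the head terms are absent. Let $Z=X\Sigma^{-1/2}$, $A_T=X_TX_T^\top$ and $Y=X_T\Sigma_T^{1/2}$.

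We have $\lambda_{k+1}\le s_k/(bn)$ and $\sum_{i>k}\lambda_i^2\le s_k^2/(bn)$. So for large $b$, the inequalities above show that, with the stated probability:
\begin{itemize}
\item the eigenvalues of $A_T$ lie in $[s_k/2,2s_k]$;
\item the singular values of $Z_H$ lie in $[\sqrt n/2,2\sqrt n]$;
\item $\nm Y_{op}^2\lesssim s_k^2/(bn)$ and $\nm Y^2\asymp n\sum_{i>k}\lambda_i^2$;
\item $\nm{X_Tv_T}^2\lesssim n\nm{v_T}_{\Sigma_T}^2$ and $\nm{X_TD_T}_{op}^2\lesssim\Tr(D_T^\top\Sigma_TD_T)+n\nm{D_T^\top\Sigma_TD_T}_{op}$.
\end{itemize}
The constants in this list do not depend on $b$. The first item needs only $k<\infty$, and it gives (a).

If $Xz=0$, then $\nm{z_H}_{\Sigma_H}\le2\nm{X_Tz_T}/\sqrt n\lesssim\sqrt{s_k/n}\,\nm z$. Also $\nm{z_T}_{\Sigma_T}^2\le\lambda_{k+1}\nm z^2$. This gives (b).

For any $v\in\R^p$ and $\xi\in\R^{n'}$, let $z=Qv+X^\dagger\xi$ and $f=\Sigma_H^{1/2}z_H$. Then $z=v+X^\top\pi$ for some $\pi$, and $Xz=\xi$ forces $\pi=A_T^{-1}(\xi-X_Tv_T-Z_Hf)$. The head and tail coordinates of $z$ therefore satisfy
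\begin{align}
Gf&=\Sigma_H^{-1/2}v_H+Z_H^\top A_T^{-1}(\xi-X_Tv_T),\qquad G:=\Sigma_H^{-1}+Z_H^\top A_T^{-1}Z_H,\label{e:head}\\
\Sigma_T^{1/2}z_T&=\Sigma_T^{1/2}v_T+Y^\top A_T^{-1}(\xi-X_Tv_T-Z_Hf).\label{e:tail}
\end{align}
Since $\lambda_k\ge s_k/(bn)$, all eigenvalues of $G$ are of order $n/s_k$.

Take $v=0$. Then $f=F\xi$, where $F=G^{-1}Z_H^\top A_T^{-1}$ has $k$ singular values of order $n^{-1/2}$. So $\nm F^2\asymp k/n$, and
\[
\nm{\Sigma^{1/2}X^\dagger}^2=\nm F^2+\nm{Y^\top A_T^{-1}-Y^\top A_T^{-1}Z_HF}^2 .
\]
Here $\nm{Y^\top A_T^{-1}}^2\asymp n/R_k$ and $\nm{Y^\top A_T^{-1}Z_HF}\lesssim\nm F$. The triangle inequality gives (c).

Take $\xi=0$, and write $v_1=(s_k/n)\nm{\Sigma_H^{-1/2}v_H}$, $v_2=\nm{v_T}_{\Sigma_T}$ and $v_3=\nm{X_Tv_T}/\sqrt n$. For every $v$, \eqref{e:head} and \eqref{e:tail} give
\[
\nm f\lesssim v_1+v_3,\qquad v_1\lesssim\nm f+v_3,\qquad\big|\nm{z_T}_{\Sigma_T}-v_2\big|\le\frac c{\sqrt b}\big(\nm f+v_3\big),
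\]
where $c$ does not depend on $b$. By \eqref{e:kappa}, $\nm v_B\asymp v_1+v_2$. So $\nm{Qv}_\Sigma\lesssim\nm v_B+v_3$ for every $v$. Together with the last item of the list and $\Sigma_T\preceq4B_T$, this gives (e) and the upper bound in (d).

For the fixed vector $v$ we have $v_3\lesssim v_2$, so for large $b$ the third inequality gives $v_2\le2\nm{z_T}_{\Sigma_T}+\nm f\lesssim\nm z_\Sigma$. The second then gives $v_1\lesssim\nm z_\Sigma$. This is the lower bound in (d).
\end{proof}

\end{document}
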